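# A Finite-Width Analysis of Jacobian-Regularised Training, Uniform in the Regularisation and without a Rank Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Yang showed that a sufficiently wide multilayer perceptron (MLP), trained with a penalty on its input-output Jacobian, approximates a kernel regressor at a given test input. Their theorem assumes that the limiting Jacobian Neural Tangent Kernel (JNTK) has full rank, and it gives no explicit width. We remove the rank assumption and give an explicit polynomial width at every fixed depth, for both gradient flow and gradient descent. Neither the width nor the error bound depends on the regularisation coefficient. The approximation covers the MLP and its Jacobian, uniformly over training time and over the unit sphere. For fixed data, width $d$ and output scale $\kappa\le1$, it holds once $\kappa^2d$ exceeds a power of $\log d$. With one more derivative of the activation, gradient flow stays within $\tilde O(d^{-1/2}+1/(\kappa^2d))$ of the kernel dynamics. An example shows that this threshold and this rate are optimal up to logarithms. For non-affine activations, we also determine exactly when the JNTK has full rank.

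## 1. Introduction

Wide neural networks trained on the squared loss behave like kernel methods (Jacot et al., 2018; Arora et al., 2019). Kim and Yang (2024) extended this principle to *robust training*, in which the loss also penalises the Jacobian of the network at the training inputs. Their main result (Theorem 4.6) says that, for a large width and a small output scale, the trained MLP is close to the JNTK regressor at any one test input.

That result leaves several questions open. It rests on a full-rank assumption, which the authors' experiments suggested may fail at small depth. The required width is not explicit, and the conditions in the proof grow at least like $\lambda^{-2}$ as the regularisation coefficient $\lambda$ tends to zero. Finally, the test input is fixed before the network is drawn, so the result covers neither adversarially chosen inputs nor the Jacobian there.

We prove a theorem without these restrictions, under the same assumption on the activation. At initialisation, we give a convergence rate for the JNTK. We also show that the null directions of its Gram matrix are linear relations obeyed by every finite MLP, which is why no rank assumption is needed. For training, we bound the length of the parameter path independently of $\lambda$. We then use the symmetry between neurons to control the individual coordinates of the hidden vectors along that path.

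Section 2 fixes the setting. Section 3 treats initialisation, Section 4 contains the main theorem, and Section 5 gives lower bounds. Section 6 discusses earlier work. All proofs are in the appendices.

## 2. Setup

Let $\mathbb S$ be the unit sphere of $\mathbb R^{d_0}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The MLP has $L\ge1$ hidden layers of width $d$:
$$h^1=\phi(W^1x),\qquad h^l=\phi(d^{-1/2}W^lh^{l-1}),\qquad f_\theta(x)=\kappa d^{-1/2}W^{L+1}h^L .$$
The vector $\theta$ collects all the weights, and its initial value $\theta_0$ is standard Gaussian. The dataset is $(x_i,y_i)_{i\le N}$.

**Assumption 2.1.** The functions $\phi,\phi',\phi''$ are Lipschitz, $\mathbb E\,\phi(Z)^2=1$ for $Z\sim\mathcal N(0,1)$, and every $x_i$ lies in $\mathbb S$.

This assumption is in force throughout. The letter $C$ denotes positive constants that depend only on $\phi$ and $L$. For a failure probability $\delta\in(0,1/2]$, we put $\ell=\log(d/\delta)$.

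The *jet* of $f$ is $\mathcal Jf(x)=(f(x),\nabla f(x))$. Stacking the jets at the training inputs gives $\mathcal Jf(X)\in\mathbb R^n$, where $n=N(d_0+1)$. Let $\mathbf y$ stack the blocks $(y_i,0,\dots,0)$, and let $D$ be diagonal with blocks $(1,\lambda,\dots,\lambda)$, where $\lambda>0$. The robust-training objective is
$$\mathcal L(\theta)=\frac1{2N}\|\mathcal Jf_\theta(X)-\mathbf y\|_D^2,\qquad \|v\|_D^2=v^\top Dv .$$

The normalised *finite JNTK* is
$$K_\theta(x,x')=\kappa^{-2}\,\partial_\theta\mathcal Jf_\theta(x)\,\partial_\theta\mathcal Jf_\theta(x')^\top,$$
and $\mathbf K_\theta$ is its $n\times n$ Gram matrix on the training inputs.

Let $\mathbf\Sigma^0$ be the covariance of $(w\cdot x_i,w)_{i\le N}$ for standard Gaussian $w$. Let $\Phi$ map each block $(g,p)\in\mathbb R^{1+d_0}$ to $(\phi(g),\phi'(g)p)$, and put
$$\mathbf\Sigma^l=\mathbb E\,\Phi(\xi)\Phi(\xi)^\top,\qquad \xi\sim\mathcal N(0,\mathbf\Sigma^{l-1}).$$
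From Kim and Yang we use only the following facts about initialisation.

**Theorem 2.2** (Kim and Yang, 2024, Theorems 3.1 and 4.3). *As $d\to\infty$, $\mathcal Jf_{\theta_0}(X)$ converges in distribution to $\mathcal N(0,\kappa^2\mathbf\Sigma^L)$. Also, $K_{\theta_0}(x,x')$ converges almost surely to a deterministic kernel $\Theta(x,x')$, and each column of $\Theta(\cdot,x')$ is the jet of its top entry.*

We write $\mathbf\Theta$ for the Gram matrix of $\Theta$, and $\mathcal V$ for the range of $\mathbf\Theta$.

## 3. The Kernel at Initialisation

We first make the convergence of the JNTK quantitative.

**Theorem 3.1** (Rate at Initialisation). *Let $d\ge\max(d_0,2)$ and $x,x'\in\mathbb S$. Each entry of $K_{\theta_0}(x,x')-\Theta(x,x')$ is at most $C\ell^2/\sqrt d$ in absolute value, with probability at least $1-\delta-(L+1)e^{-d/2}$.*

The next result shows that a singular $\mathbf\Theta$ is harmless, because training never leaves its range.

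**Theorem 3.2** (Range of the JNTK). *We have $\mathbf\Theta\succeq\mathbf\Sigma^L$, and the two matrices have the same range. For every width and every $\theta$, the vector $\mathcal Jf_\theta(X)$ and the columns of $\mathbf K_\theta$ belong to $\mathcal V$.*

The rank still decides whether all jets can be interpolated, and our width bound involves the smallest positive eigenvalue. To describe both, put
$$\tau_M(\phi)=\min_{a^2+b^2=1}\ \min_{\deg P<M}\ \mathbb E\big(a\phi(Z)+bZ\phi'(Z)-P(Z)\big)^2,$$
where $P$ ranges over polynomials.

**Theorem 3.3** (Full Rank of the JNTK). *Suppose that $\phi$ is not affine.*

*(i) If $|\langle x_i,x_j\rangle|\le1-\gamma$ for all $i\ne j$, where $\gamma\in(0,1]$, then*
$$\lambda_{\min}(\mathbf\Theta)\ge\lambda_{\min}(\mathbf\Sigma^L)\ge\tau_M(\phi)/C>0,\qquad M=\lceil C\gamma^{-1}\log(2N/\gamma)\rceil .$$

*(ii) The matrix $\mathbf\Theta$ is nonsingular if and only if the inputs are distinct and one of the following holds:*

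- *no two inputs are antipodal;*
- *$L\ge2$, and $\phi$ is neither even nor odd;*
- *$L=1$, and neither the even part nor the odd part of $\phi$ is affine.*

In particular, GeLU and erf need no minimum depth. For pairwise non-parallel inputs, a numerical failure of full rank reflects a very small eigenvalue and never a zero one.

## 4. Robust Training at Finite Width

We train either by gradient flow, or by gradient descent with a step size
$$0<\eta\le\frac{N}{2\kappa^2\|D^{1/2}\mathbf\Theta D^{1/2}\|}. \tag{1}$$
In the second case, $k$ steps correspond to time $t=k\eta$.

Let $\Theta(x,X)_0$ be the top row of $(\Theta(x,x_1),\dots,\Theta(x,x_N))$. The *kernel dynamics* are
$$f^{\rm ker}_t(x)=f_{\theta_0}(x)+\Theta(x,X)_0\,\alpha_t,\qquad \dot\alpha_t=-\frac{\kappa^2}ND\big(\mathcal Jf_t^{\rm ker}(X)-\mathbf y\big),\qquad\alpha_0=0 .$$
For gradient descent, we replace this ODE by its Euler scheme with step $\eta$.

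Let $\mathbf y_\lambda$ be the point of $\mathcal V$ closest to $\mathbf y$ in $\|\cdot\|_D$. With $\mathbf\Theta^+$ the pseudo-inverse, define
$$f_{\rm ntk}(x)=\Theta(x,X)_0\,\mathbf\Theta^+\mathbf y_\lambda,\qquad \mathcal L_*=\frac1{2N}\|\mathbf y-\mathbf y_\lambda\|_D^2 .$$
If $\mathbf\Theta$ is nonsingular, then $\mathcal L_*=0$ and $f_{\rm ntk}$ is the regressor of Kim and Yang, in whose formula $\lambda$ cancels.

Let $\mu$ be the minimum of $1$ and the smallest positive eigenvalue of $\mathbf\Theta$, and put
$$\chi=\frac n\mu,\qquad \nu^2=\sup_{\lambda>0}\mathbf y_\lambda^\top\mathbf\Theta^+\mathbf y_\lambda,\qquad \rho^2=\chi+\frac{\nu^2}{\kappa^2},\qquad Q=\begin{cases}\log(2\chi)&\text{if }\mathbf\Theta\succ0,\\ n&\text{otherwise.}\end{cases}$$
The number $\nu$ is always finite (Appendix E). None of these quantities depends on $\lambda$.

**Theorem 4.1** (Finite-Width Robust Training). *There is $C_0=C_0(\phi,L)$ with the following property. Let $\kappa,\lambda>0$, and suppose that*
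$$d\ge C_0\,Q^4\ell^{2L+2}\chi\rho^2 . \tag{2}$$
*Put*
$$\epsilon=CQ\ell^{L+1}\rho\sqrt{\chi/d},\qquad \mathcal E=Cd_0^{3/2}Q\ell\,\kappa\rho\,\epsilon .$$
*With probability at least $1-\delta$, the parameters converge to a global minimiser $\theta_\infty$ of $\mathcal L$, and the following statements hold.*

*(i) For all $t$, we have $(1-\epsilon)\mathbf\Theta\preceq\mathbf K_{\theta_t}\preceq(1+\epsilon)\mathbf\Theta$ and*
$$0\le\mathcal L(\theta_t)-\mathcal L_*\le e^{-\kappa^2\min(1,\lambda)\mu t/N}\big(\mathcal L(\theta_0)-\mathcal L_*\big).$$

*(ii) The MLP and its Jacobian follow the kernel dynamics:*
$$\sup_t\ \sup_{x\in\mathbb S}\|\mathcal Jf_{\theta_t}(x)-\mathcal Jf_t^{\rm ker}(x)\|\le\mathcal E .$$

*(iii) The trained MLP satisfies*
$$\sup_{x\in\mathbb S}\|\mathcal Jf_{\theta_\infty}(x)-\mathcal Jf_{\rm ntk}(x)\|\le\mathcal E+C\kappa\sqrt{d_0+\log(1/\delta)} .$$

Choosing $\kappa$ small and then $d$ large recovers the conclusion of Kim and Yang, now for all test inputs at once. In their setting $|y_i|\le1$ and $\nu^2\le N/\mu$, so the explicit dependence of (2) on $N$ is $N^2(\log N)^{2L+6}$. They estimated $N^2(\log N)^{12L}$ after setting aside the non-quantitative part of their proof.

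The good event may depend on $\lambda$ and $\eta$, but the width, the error and the probability bound do not. Thus $\lambda$ may tend to zero arbitrarily fast with $d$. In the full-rank case, the trained MLP still approaches the same regressor.

For fixed data and $\kappa\le1$, the error $\mathcal E$ is $\tilde O(1/(\kappa\sqrt d))$. One more derivative, which GeLU and erf have, improves this.

**Theorem 4.2** (Second-Order Rate). *Suppose in addition that $\phi'''$ exists and is Lipschitz, that $\kappa\le1$, and that training is by gradient flow. Then Theorem 4.1 holds with both $\epsilon$ and $\mathcal E$ replaced by*
$$C'\ell^{C'}\Big(\frac1{\sqrt d}+\frac1{\kappa^2d}\Big),$$
*where $C'$ depends only on $\phi$, $L$ and the dataset.*

With $\kappa=d^{-1/3}$, the trained MLP and its Jacobian are therefore uniformly within $\tilde O(d^{-1/3})$ of $f_{\rm ntk}$ and its Jacobian.

The proof of Theorem 4.1 meets two difficulties. First, the usual argument bounds the path length by integrating the slowest exponential rate, and this loses a negative power of $\lambda$. We instead dominate the speed by the solution of a scalar convolution equation. Its total mass depends on the spread within each cluster of rates, and not on the distance between clusters.

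Second, the parameter gradient of the Jacobian contains coordinatewise products of two unbounded vectors, which Euclidean bounds alone control poorly. We show that training is a $2$-Lipschitz function of the initialisation on a large set. Gaussian concentration and the exchangeability of neurons then bound every coordinate.

## 5. Lower Bounds

For fixed data, the errors in Theorem 4.1 vanish when $d^{-1/2}(\log d)^{L+2}\ll\kappa\ll1$. Both ends of this range are needed, up to the logarithm.

**Proposition 5.1.** *Consider gradient flow.*

*(i) Let $L=d_0=N=1$, $\phi(z)=z$ and $x_1=y_1=\lambda=1$. There is $c_0>0$ such that, for all large $d$ and all $\kappa\in(0,1]$, with probability at least $c_0$,*
$$\min\Big\{\sup_t\|\mathbf K_{\theta_t}-\mathbf\Theta\|,\ \sup_t|f_{\theta_t}(1)-f_t^{\rm ker}(1)|\Big\}\ge c_0\min\Big\{1,\frac1{\sqrt d}+\frac1{\kappa^2d}\Big\}.$$

*(ii) Let $\phi$ be non-affine, let $x^*,x_1,\dots,x_N\in\mathbb S$ be pairwise non-parallel, and fix $\kappa$. As $d\to\infty$, the difference $f_{\theta_\infty}(x^*)-f_{\rm ntk}(x^*)$ converges in distribution to a nondegenerate Gaussian.*

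Part (i) matches the rate of Theorem 4.2 for the kernel and for the trajectory. It is not a lower bound on the error at $t=\infty$ alone. We also do not claim that our dependence on $N$, $d_0$ or $\mu$ is optimal.

## 6. Related Works and Conclusion

The model, the JNTK and the qualitative theorem are due to Kim and Yang (2024). For the ordinary squared loss, finite-width results go back to Du et al. (2019) and Arora et al. (2019). The role of the output scale was identified by Chizat et al. (2019), and the $1/d$ drift of the kernel by Dyer and Gur-Ari (2020) and Huang and Yau (2020). Favaro et al. (2025) give Gaussian approximation rates for a network and its input derivatives at initialisation.

For losses with input derivatives, the explicit width bounds that we know of concern two-layer networks. Cocola and Hand (2020) treat ReLU, with a width that grows like $N^6$. Lyu (2026) treats general linear constraints, including rank criteria and singular kernels with compatible targets. These are guarantees on the training loss, with widths governed by the smallest eigenvalue of the loss-weighted kernel.

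Qualitative positivity of kernels with derivatives, for smooth non-polynomial activations and non-parallel inputs, is due to Jin and Wu (2026a). They also bound the eigenvalues for two-layer networks with rectified power activations (Jin and Wu, 2026b). Theorem 3.3 adds a bound at every depth and the classification with antipodal inputs.

Several ingredients of our proofs are borrowed:

- The Hermite method comes from Daniely et al. (2016) and Nguyen et al. (2021).
- Liu et al. (2020) control curvature through sup norms of backpropagated vectors.
- Gupta et al. (2021) prove path-length bounds for quadratics that are logarithmic in the condition number.
- Concentration through Lipschitz dependence on Gaussian disorder is familiar from spin-glass dynamics (Ben Arous et al., 2006).

In summary, the kernel description of robust training needs no rank assumption and holds at an explicit width that is independent of the regularisation. Finding the optimal dependence on the sample size remains open.

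## References

- Arora, Du, Hu, Li, Salakhutdinov and Wang (2019). On exact computation with an infinitely wide neural net. NeurIPS.
- Ben Arous, Dembo and Guionnet (2006). Cugliandolo–Kurchan equations for dynamics of spin-glasses. Probab. Theory Relat. Fields.
- Chizat, Oyallon and Bach (2019). On lazy training in differentiable programming. NeurIPS.
- Cocola and Hand (2020). Global convergence of Sobolev training for overparameterized neural networks. arXiv:2006.07928.
- Daniely, Frostig and Singer (2016). Toward deeper understanding of neural networks. NeurIPS.
- Du, Lee, Li, Wang and Zhai (2019). Gradient descent finds global minima of deep neural networks. ICML.
- Dyer and Gur-Ari (2020). Asymptotics of wide networks from Feynman diagrams. ICLR.
- Favaro, Hanin, Marinucci, Nourdin and Peccati (2025). Quantitative CLTs in deep neural networks. Probab. Theory Relat. Fields.
- Gupta, Balakrishnan and Ramdas (2021). Path length bounds for gradient descent and flow. JMLR.
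- Huang and Yau (2020). Dynamics of deep neural networks and neural tangent hierarchy. ICML.
- Jacot, Gabriel and Hongler (2018). Neural tangent kernel: convergence and generalization in neural networks. NeurIPS.
- Jin and Wu (2026a). The differential neural tangent kernel and its positivity. Preprint.
- Jin and Wu (2026b). On the extreme eigenvalues of the Gram matrix in physics-informed neural networks for the Poisson equation. arXiv:2608.22426.
- Kim and Yang (2024). An infinite-width analysis on the Jacobian-regularised training of a neural network. ICML; arXiv:2312.03386.
- Liu, Zhu and Belkin (2020). On the linearity of large non-linear models. NeurIPS.
- Lyu (2026). Checkable NTK positivity and finite-width gradient descent for scalar- and vector-valued PINNs with strong-form, weak-form, and nonlocal linear constraints. arXiv:2610.04357.
- Nguyen, Mondelli and Montúfar (2021). Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. ICML.
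- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

## A. Additional Notations

A *probe* is an element of
$$\mathcal Z=\{z=(x,a,v):x\in\mathbb S,\ a\in\mathbb R,\ v\in\mathbb R^{d_0},\ a^2+\|v\|^2\le1\}.$$
Put $u_z(\theta)=\kappa^{-1}\langle(a,v),\mathcal Jf_\theta(x)\rangle$ and $K_\theta(z,z')=\langle\nabla u_z(\theta),\nabla u_{z'}(\theta)\rangle$. The limit of $K_{\theta_0}(z,z')$ is denoted by $\Theta(z,z')$. The $n$ *training probes* have $x=x_i$ and $(a,v)$ a standard basis vector. Their values form $\mathbf u(\theta)=\kappa^{-1}\mathcal Jf_\theta(X)$.

Fix a probe. Put $V^l=W^l/\sqrt d$, $h^0=\sqrt d\,x$, $q^0=\sqrt d\,v$, $\hat b^{L+1}=\sqrt d$ and $\hat c^{L+1}=a\sqrt d$. With products of vectors taken coordinatewise, define
$$\begin{aligned}
g^l&=V^lh^{l-1},& h^l&=\phi(g^l),\\
p^l&=V^lq^{l-1},& q^l&=\phi'(g^l)p^l,\\
b^l&=(V^{l+1})^\top\hat b^{l+1},& \hat b^l&=\phi'(g^l)b^l,\\
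c^l&=(V^{l+1})^\top\hat c^{l+1},\qquad& \hat c^l&=\phi''(g^l)p^lb^l+\phi'(g^l)c^l .
\end{aligned}\tag{3}$$
Then $u_z=ag^{L+1}+p^{L+1}$, and the chain rule gives
$$\nabla_{W^l}u_z=\frac1d\big(\hat c^l(h^{l-1})^\top+\hat b^l(q^{l-1})^\top\big),\qquad 1\le l\le L+1. \tag{4}$$

With $j$ ranging over the hidden layers, let
$$P_l=\max_{j\le l}\{1,\|p^j\|_\infty\},\qquad B_l=\max_{j\ge l}\{1,\|b^j\|_\infty\},\qquad S_l=\max_{j\ge l}\{P_jB_j,\|c^j\|_\infty\},$$
and $P_0=B_{L+1}=S_{L+1}=1$. Finally, let $\mathcal B=\{\theta:\|V^l\|\le4\text{ for all }l\}$.

## B. Review of Gaussian Tools

We use the following standard facts (see Vershynin, 2018).

- **(G1)** A $\Lambda$-Lipschitz real function $F$ of a standard Gaussian vector satisfies $\mathbb P(|F-\mathbb EF|>\Lambda u)\le2e^{-u^2/2}$.
- **(G2)** A standard Gaussian matrix with both dimensions at most $d$ has norm above $3\sqrt d$ with probability at most $e^{-d/2}$.
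- **(G3)** Let $\xi\sim\mathcal N(0,A)$, and let $F$ be smooth with polynomially bounded derivatives. Then $\mathbb E[\xi_iF]=\sum_jA_{ij}\mathbb E\,\partial_jF$. Along a segment $A_t$ of covariances, $\frac d{dt}\mathbb EF=\frac12\sum_{ij}\dot A_{ij}\mathbb E\,\partial_i\partial_jF$.
- **(G4)** Consider a centred Gaussian process on a finite subset of $\mathcal Z$. Suppose that its standard deviations are at most $C$ and those of its increments are at most $C\|z-z'\|^{1/2}$. By Dudley's inequality, the expected maximum of its absolute value is at most $C\sqrt{d_0}$.

We also use that a real Lipschitz function on any subset of Euclidean space extends to the whole space with the same constant.

Permuting the neurons of a hidden layer is an orthogonal map of the parameters that preserves $f_\theta$. It therefore preserves the law of $\theta_0$ and commutes with training. It permutes the coordinates of that layer's vectors in (3) and leaves the other vectors unchanged. We call a set *symmetric* if it is invariant under all these maps.

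**Lemma B.1.** *Let $\Omega$ be symmetric with $\mathbb P(\Omega)\ge1/2$. Let $Y:\Omega\to\mathbb R^d$ be $\Lambda$-Lipschitz, equivariant under the permutations of one layer, and bounded in norm by $\Lambda\sqrt d$. Then, for $u\ge0$,*
$$\mathbb P\big(\Omega\cap\{\|Y\|_\infty>\Lambda(5+u)\}\big)\le2de^{-u^2/2}.$$

*Proof.* By symmetry, $\mathbb E[1_\Omega Y_i^2]\le\Lambda^2$ for each $i$. Hence $\mathbb P(\Omega\cap\{|Y_i|\le2\Lambda\})\ge1/4$. Extend $Y_i$ to a $\Lambda$-Lipschitz function $F$. Since $2e^{-9/2}<1/4$, (G1) forces $|\mathbb EF|\le5\Lambda$. Apply (G1) again and sum over $i$. ∎

## C. Effect of Perturbing the Weights

Let $\theta,\theta'\in\mathcal B$ and $\omega=\|\theta'-\theta\|$, and let $\Delta$ denote the value at $\theta'$ minus the value at $\theta$. Unmarked quantities are evaluated at $\theta$. We define $S_l^*$ like $S_l$, but with each sup norm replaced by its maximum over $\theta$ and $\theta'$.

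**Lemma C.1.** *The vectors $g^l,h^l,p^l,q^l,b^l,\hat b^l$ have norm at most $C\sqrt d$. Moreover,*
$$\|c^l\|\le CB_{l+1}\sqrt d,\qquad\|\hat c^l\|\le CB_l\sqrt d,\qquad\|\nabla u_z\|\le CB_1,$$
*and*
$$\begin{aligned}
\|\Delta g^l\|&\le C\omega,&\|\Delta h^l\|&\le C\omega,\\
\|\Delta p^l\|&\le CP_{l-1}\omega,&\|\Delta q^l\|&\le CP_l\omega,\\
\|\Delta b^l\|&\le CB_{l+1}\omega,&\|\Delta\hat b^l\|&\le CB_l\omega,\\
\|\Delta c^l\|&\le CS^*_{l+1}\omega,\qquad&\|\Delta\hat c^l\|&\le CS^*_l\omega .
\end{aligned}$$
*Consequently $\|\Delta\nabla u_z\|\le CS_1^*\omega/\sqrt d$. Finally, $z\mapsto u_z(\theta)$ is $Cd$-Lipschitz.*

*Proof.* The norm bounds follow by induction from (3) and (4), since $\phi'$ and $\phi''$ are bounded. For the increments, each matrix step obeys
$$\|\Delta(VY)\|\le4\|\Delta Y\|+\omega\|Y\|/\sqrt d .$$
For $Y=p^l,b^l,c^l$, we have
$$\|\Delta(\phi'(g^l)Y)\|\le C\|\Delta Y\|+C\|Y\|_\infty\|\Delta g^l\| .$$
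These give the first three rows by induction. Changing one factor at a time then gives $\|\Delta(\phi''(g^l)p^lb^l)\|\le CS_l^*\omega$, and the last row follows by downward induction. The gradient bound follows from (4), because $P_L,B_1\le S_1^*$.

If $z$ changes by a distance $\omega$ at fixed $\theta$, then $g^l$ changes by at most $C\sqrt d\,\omega$. Since $\|p^l\|_\infty\le C\sqrt d$, the vectors $p^l$ and $q^l$ change by at most $Cd\omega$. ∎

The next lemma needs sup-norm bounds at $\theta$ only.

**Lemma C.2.** $|\Delta u_z-\langle\nabla u_z,\Delta\theta\rangle|\le CS_1\omega^2/\sqrt d$.

*Proof.* Write
$$\Delta h^l=\phi'(g^l)\Delta g^l+\xi^l,\qquad \Delta q^l=\phi''(g^l)p^l\Delta g^l+\phi'(g^l)\Delta p^l+\zeta^l .$$
Coordinatewise, $|\xi^l|\le C|\Delta g^l|^2$ and $|\zeta^l|\le C|p^l||\Delta g^l|^2+C|\Delta g^l||\Delta p^l|$. Hence $\|\xi^l\|_1\le C\omega^2$ and $\|\zeta^l\|_1\le CP_l\omega^2$.

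Let $I_l=\langle\hat c^l,\Delta g^l\rangle+\langle\hat b^l,\Delta p^l\rangle$. Then $I_{L+1}=\sqrt d\,\Delta u_z$ and $I_1=\sqrt d\,\langle\nabla_{W^1}u_z,\Delta W^1\rangle$. By (3) and (4),
$$\begin{aligned}
I_{l+1}-I_l={}&\sqrt d\,\langle\nabla_{W^{l+1}}u_z,\Delta W^{l+1}\rangle+\langle c^l,\xi^l\rangle+\langle b^l,\zeta^l\rangle\\
&+\langle\hat c^{l+1},\Delta V^{l+1}\Delta h^l\rangle+\langle\hat b^{l+1},\Delta V^{l+1}\Delta q^l\rangle .
\end{aligned}$$
Each of the last four terms is at most $CS_1\omega^2$ in absolute value. Sum over $l$. ∎

## D. Proof of Theorem 3.1

**Lemma D.1.** *For all probes, $|\mathbb EK_{\theta_0}(z,z')-\Theta(z,z')|\le C/\sqrt d$ and $\mathbb EK_{\theta_0}(z,z')^2\le C$. The function $\Theta$ is bounded by $C$ and is $C$-Lipschitz on $\mathcal Z^2$.*

*Proof.* Let a dot denote the derivative along an independent standard Gaussian parameter direction $U$. Then $K_{\theta_0}(z,z')=\mathbb E_U[\dot u_z\dot u_{z'}]$. We have
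$$\dot g^{l+1}=V^{l+1}\dot h^l+d^{-1/2}U^{l+1}h^l,\qquad \dot p^{l+1}=V^{l+1}\dot q^l+d^{-1/2}U^{l+1}q^l,$$
where $\dot h=\phi'(g)\dot g$ and $\dot q=\phi''(g)p\dot g+\phi'(g)\dot p$.

For neuron $i$ of layer $l$, let $\xi_i^l=(g,p,\dot g,\dot p;g',p',\dot g',\dot p')\in\mathbb R^8$, where primes refer to $z'$. Given the earlier layers of $(\theta_0,U)$, the $\xi^l_i$ are independent centred Gaussians with a common covariance $A_l$. The matrix $A_1$ is deterministic, bounded, and Lipschitz in $(z,z')$. Furthermore,
$$A_{l+1}=\frac1d\sum_iF(\xi_i^l),\qquad F=\Psi\Psi^\top+\tilde\Psi\tilde\Psi^\top,$$
with $\Psi=(h,q,\dot h,\dot q;h',q',\dot h',\dot q')$ and $\tilde\Psi=(0,0,h,q;0,0,h',q')$. Note that $\|F(\xi)\|\le C(1+\|\xi\|)^4$.

Let $\Gamma(A)=\mathbb E_{\xi\sim\mathcal N(0,A)}F(\xi)$, $\bar A_1=A_1$ and $\bar A_{l+1}=\Gamma(\bar A_l)$. The $\bar A_l$ are bounded. By the normalisation of $\phi$, they give $g$ and $g'$ variance one. We claim that every covariance $A$ satisfies
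$$\|\Gamma(A)-\Gamma(\bar A_l)\|\le C(1+\|A\|)^2\|A-\bar A_l\| . \tag{5}$$
If $\|A-\bar A_l\|>1/2$, this follows from the growth of $F$. Otherwise, we interpolate along the segment, on which $g$ and $g'$ have variance at least $1/2$.

Each entry of $F$ is a sum of terms $F_0=\psi_1(g)\psi_2(g')P$. Here $P$ is a monomial in the other six coordinates, and the $\psi_j$ are locally Lipschitz with $|\psi_j(t)|+|\psi_j'(t)|\le C(1+t^2)$. Mollify the $\psi_j$, preserving these bounds. All second derivatives of $F_0$ except $\partial_g^2F_0$ and $\partial_{g'}^2F_0$ are then polynomially bounded, uniformly in the mollification. For a covariance $A$ on the segment, (G3) gives
$$A_{gg}\,\mathbb E\,\partial_g^2F_0=\mathbb E[g\,\partial_gF_0]-\sum_{j\ne g}A_{gj}\,\mathbb E\,\partial_j\partial_gF_0 .$$
So $|\mathbb E\,\partial_g^2F_0|\le C$, and likewise for $g'$. The interpolation formula in (G3) now yields (5), after the mollification is removed.

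By induction and Jensen's inequality, all moments of $A_l$ are bounded uniformly in $d$. The Marcinkiewicz–Zygmund inequality, (5) and Cauchy–Schwarz give, for $m\ge2$,
$$\|A_{l+1}-\bar A_{l+1}\|_{L^m}\le C_md^{-1/2}+C_m\|A_l-\bar A_l\|_{L^{2m}} .$$
Thus $\|A_{L+1}-\bar A_{L+1}\|_{L^2}\le C/\sqrt d$.

Since $\dot u_z=a\dot g^{L+1}+\dot p^{L+1}$, the mean $\mathbb EK_{\theta_0}(z,z')$ is a linear function of $\mathbb EA_{L+1}$. Also, $\mathbb EK_{\theta_0}^2\le\mathbb E(\dot u_z\dot u_{z'})^2\le C$. By uniform integrability and Theorem 2.2, $\Theta(z,z')$ is the same linear function of $\bar A_{L+1}$. Its Lipschitz property follows from (5). ∎

**Lemma D.2.** *Let $d\ge\max(d_0,2)$, $m\ge\log d$ and $z,z'\in\mathcal Z$. Outside an event of probability $4e^{-m}$, the condition $\theta_0\in\mathcal B$ implies that, for both probes and all hidden layers $l$,*
$$B_1\le C\sqrt m,\qquad S_1\le Cm,\qquad\|p^l\|_4\le C(d^{1/4}+\sqrt m), \tag{6}$$
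*and that $|K_{\theta_0}(z,z')-\Theta(z,z')|\le Cm^2/\sqrt d$.*

*Proof.* Condition on earlier layers with $\|V^j\|\le4$. The coordinates of $p^l$ are then independent centred Gaussians of variance at most $C$.

Next condition on the first $L$ layers, with the same norm bounds. The vectors $b^l$ and $c^l$ are then images of $(W^{L+1})^\top$ under matrices of norm at most $C$ and $CP_L$, respectively. By (G1) and a union bound, (6) fails on $\mathcal B$ with probability at most $2e^{-m}$.

Let $\mathcal G\subset\mathcal B$ be the set on which (6) holds. By (G2), $\mathbb P(\mathcal G^c)\le C/d$. By Lemma C.1, $K_\theta(z,z')$ is bounded by $Cm$ and is $Cm^{3/2}/\sqrt d$-Lipschitz on $\mathcal G$. Extend and truncate it to a function $\tilde K$ with the same two bounds. Lemma D.1 and Cauchy–Schwarz give $|\mathbb E\tilde K-\Theta(z,z')|\le Cm/\sqrt d$. Now apply (G1). ∎

Theorem 3.1 follows with $m=\ell+\log4$.

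## E. Proof of Theorem 3.2

Let $\mathcal V_l$ be the range of $\mathbf\Sigma^l$, which is the support of $\mathcal N(0,\mathbf\Sigma^l)$. If $e\in\ker\mathbf\Sigma^l$, then $\langle e,\Phi(\xi)\rangle=0$ almost surely for $\xi\sim\mathcal N(0,\mathbf\Sigma^{l-1})$. By continuity, this holds for every $\xi\in\mathcal V_{l-1}$. Thus $\Phi(\mathcal V_{l-1})\subset\mathcal V_l$.

The stacked jet of a first-layer preactivation lies in $\mathcal V_0$. Applying $\phi$ acts on jets by $\Phi$, and the next layer takes linear combinations. By induction, $\mathbf u(\theta)\in\mathcal V_L$ for every $\theta$. The same then holds for its parameter derivatives, for the columns of $\mathbf K_\theta$, and in the limit for those of $\mathbf\Theta$.

Conversely, $\mathbf K_{\theta_0}$ dominates the contribution of the last layer, whose entries are $\langle ah^L+q^L,a'h'^L+q'^L\rangle/d$. By the convergence of $A_{L+1}$ in Lemma D.1, this contribution tends to $\mathbf\Sigma^L$. Hence $\mathbf\Theta\succeq\mathbf\Sigma^L$ and $\mathcal V=\mathcal V_L$. ∎

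We also verify that $\nu<\infty$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$, let $P$ be the projection onto the $N$ output coordinates, and let $A=\Pi P|_{\mathcal V}$. Then $0\preceq A\preceq I$ and
$$\mathbf y_\lambda=(A+\lambda(I-A))^{-1}\Pi P\mathbf y .$$
The vector $\Pi P\mathbf y$ lies in the range of $A$. On that range, the inverse has norm at most $\|A^+\|$ for every $\lambda$.

## F. Proof of Theorem 3.3

**Lemma F.1.** *Let $\psi\in C^2$ be non-affine, with $\psi'$ and $\psi''$ bounded. Then $\tau_M(\psi)>0$ for every $M$. Further, let $e_1,\dots,e_N$ be unit vectors with $|\langle e_i,e_j\rangle|\le1-\gamma$ for $i\ne j$. Suppose that $M\ge3$ and $N(k+1)(1-\gamma)^{k-2}\le1/2$ for all $k\ge M$. Then, for standard Gaussian $w$ and all $a_i,v_i$,*
$$\mathbb E\Big(\sum_i\big[a_i\psi(w\cdot e_i)+\psi'(w\cdot e_i)\,w\cdot v_i\big]\Big)^2\ge\frac{\tau_M(\psi)}2\sum_i(a_i^2+\|v_i\|^2).$$

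*Proof.* Suppose that $\tau_M(\psi)=0$. Then some nontrivial combination $a\psi(t)+bt\psi'(t)$ is a polynomial, and it is affine because it grows at most linearly. As $\psi$ is not affine, $b\ne0$.

Away from zero, this ODE makes $\psi$ smooth. Differentiating it twice gives $t\psi'''=\alpha\psi''$ for a constant $\alpha$, so $\psi''=C_\pm|t|^\alpha$ on the two half-lines. Boundedness of $\psi''$ forces $C_\pm=0$ if $\alpha\ne0$, and boundedness of $\psi'$ does so if $\alpha=0$. This is a contradiction.

Let $\mathrm{He}_k$ be the orthonormal Hermite polynomials, and let $\psi_k$ and $\tilde\psi_k$ be the coefficients of $\psi(t)$ and $t\psi'(t)$. Write $v_i=b_ie_i+v_i^\perp$ with $v_i^\perp\perp e_i$. The degree-$k$ Hermite component of the $i$-th summand is
$$A_{ik}=\alpha_i\mathrm{He}_k(w\cdot e_i)+\mathrm{He}_{k-1}(w\cdot e_i)\,w\cdot t_i,$$
where $\alpha_i=a_i\psi_k+b_i\tilde\psi_k$ and $t_i=\sqrt k\,\psi_kv_i^\perp$. Its squared $L^2$ norm is $\alpha_i^2+\|t_i\|^2$.

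Let $\varrho=\langle e_i,e_j\rangle$. Differentiating $\mathbb E[\mathrm{He}_k(w\cdot e_i)\mathrm{He}_k(w\cdot e_j)]=\varrho^k$ along the sphere gives
$$\begin{aligned}
\mathbb E[A_{ik}A_{jk}]={}&\alpha_i\alpha_j\varrho^k+\sqrt k\,\varrho^{k-1}(\alpha_i\,e_i\cdot t_j+\alpha_j\,e_j\cdot t_i)\\
&+\varrho^{k-1}t_i\cdot t_j+(k-1)\varrho^{k-2}(t_i\cdot e_j)(t_j\cdot e_i).
\end{aligned}$$
For $i\ne j$, its absolute value is at most
$$|\varrho|^{k-2}(|\alpha_i|+\sqrt k\|t_i\|)(|\alpha_j|+\sqrt k\|t_j\|)\le(k+1)(1-\gamma)^{k-2}\|A_{ik}\|_{L^2}\|A_{jk}\|_{L^2}.$$
Hence $\mathbb E(\sum_iA_{ik})^2\ge\frac12\sum_i\mathbb EA_{ik}^2$ for $k\ge M$. To finish, sum over $k\ge M$ and use
$$\sum_{k\ge M}(a\psi_k+b\tilde\psi_k)^2\ge\tau_M(\psi)(a^2+b^2),\qquad\sum_{k\ge M}k\psi_k^2\ge\tau_M(\psi). \qquad ∎$$

*Proof of (i).* A Gaussian vector with covariance $\mathbf\Sigma^l$ can be written as $(w\cdot e_i^l,(E_i^l)^\top w)_{i\le N}$, with unit vectors $e_i^l$ and matrices $E_i^l$.

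One layer changes a correlation $\varrho=\langle e_i^l,e_j^l\rangle$ into $\sum_k\phi_k^2\varrho^k$. Here $\sum_k\phi_k^2=1$ and $\phi_0^2<1$, so
$$1-\Big|\sum_k\phi_k^2\varrho^k\Big|\ge(1-\phi_0^2)(1-|\varrho|).$$
Thus the $e_i^{L-1}$ have separation at least $\gamma/C$.

If $E_i^lv=be_i^l+v^\perp$ with $v^\perp\perp e_i^l$, then
$$\|E_i^{l+1}v\|^2=b^2\,\mathbb E[Z^2\phi'(Z)^2]+\|v^\perp\|^2\,\mathbb E[\phi'(Z)^2].$$
Hence $\|E_i^{L-1}v\|\ge\|v\|/C$.

The quadratic form of $\mathbf\Sigma^L$ at $(a_i,v_i)_i$ is the expectation in Lemma F.1, taken with the vectors $e_i^{L-1}$ and $E_i^{L-1}v_i$. The stated $M$ meets the condition of that lemma, which proves (i).

*Proof of (ii).* Let the inputs be distinct. If no two are antipodal, (i) applies.

Suppose that $L\ge2$ and $\phi$ is neither even nor odd. The first layer sends the correlation $-1$ to $\sum_k(-1)^k\phi_k^2\in(-1,1)$. The $e_i^{L-1}$ are then pairwise non-parallel, and the proof of (i) applies.

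Suppose that $L=1$ and both parts of $\phi$ are non-affine. Take a null vector of $\mathbf\Sigma^1$ and one representative $x$ of each pair $\{x,-x\}$ that meets the inputs. Let $(a,v)$ and $(a',v')$ be the coefficients at $x$ and $-x$, with zeros for a missing input. The associated function of $w$ vanishes, so its even and odd parts vanish. These are the sums in Lemma F.1 for the even and odd parts of $\phi$, with coefficients $(a+a',v-v')$ and $(a-a',v+v')$. So all coefficients are zero.

In every remaining case, all MLPs satisfy a common linear relation, which gives a null vector of every $\mathbf K_\theta$ and hence of $\mathbf\Theta$. This is clear for repeated inputs. For an antipodal pair $\pm x$, the relations are as follows.

- If $\phi$ is even or odd, then $f(-x)=\pm f(x)$.
- If $L=1$ and the even part is affine, hence constant, then $\nabla f(x)=\nabla f(-x)$.
- If $L=1$ and the odd part is affine, hence linear, then $f(x)-f(-x)=x\cdot(\nabla f(x)+\nabla f(-x))$. ∎

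## G. Proof of Theorem 4.1

We treat gradient descent first and index the iterates by $k$. Four exceptional events will occur, each of probability at most $\delta/20$.

### G.1. Whitened dynamics

Put $\mathbf T=(\mathbf\Theta^+)^{1/2}$ and
$$r(\theta)=\mathbf T(\mathbf u(\theta)-\mathbf y_\lambda/\kappa),\qquad J=\partial_\theta r,\qquad H=\frac{\eta\kappa^2}N\mathbf\Theta^{1/2}D\mathbf\Theta^{1/2}.$$
We regard $H$ and $JJ^\top=\mathbf T\mathbf K_\theta\mathbf T$ as operators on $\mathcal V$. By Theorem 3.2 and Pythagoras, $\mathcal L-\mathcal L_*=\langle r,Hr\rangle/(2\eta)$. Therefore
$$\theta_{k+1}=\theta_k-J_k^\top\sigma_k,\qquad\sigma_k=Hr_k .$$
By (1), the spectrum of $H$ lies in $[\eta\kappa^2\min(1,\lambda)\mu/N,\,1/2]$.

Let $\bar r_k=(I-H)^kr_0$ and $\pi_z=\mathbf T\,\Theta(X,z)$, where $\Theta(X,z)\in\mathbb R^n$ lists the kernel values between the training probes and $z$. Since $D(\mathbf y_\lambda-\mathbf y)\perp\mathcal V$, the kernel dynamics satisfy $r_0+\mathbf\Theta^{1/2}\alpha_k/\kappa=\bar r_k$. Hence
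$$\kappa^{-1}\langle(a,v),\mathcal Jf_k^{\rm ker}(x)\rangle=u_z(\theta_0)+\langle\pi_z,\bar r_k-r_0\rangle . \tag{7}$$

**Lemma G.1.** *The numbers $\psi_k=\|H(I-H)^k\|$ satisfy $\sum_k\psi_k\le CQ$.*

*Proof.* Each eigenvalue $h$ contributes $\sum_kh(1-h)^k=1$, so the sum is at most $n$.

Now let $\mathbf\Theta\succ0$. By the min-max principle, each eigenvalue of $\mathbf\Theta^{1/2}D\mathbf\Theta^{1/2}$ is an eigenvalue of $D$ times a number in $[\mu,Cn]$. Hence two intervals $[a,b]\subset(0,1/2]$ with $b/a\le C\chi$ cover the spectrum of $H$.

For each interval, the function $\varphi(t)=\max_{h\in[a,b]}he^{-ht}$ is nonincreasing. It equals $be^{-bt}$, $1/(et)$ and $ae^{-at}$ on $[0,1/b]$, $[1/b,1/a]$ and $[1/a,\infty)$, respectively. Thus
$$\sum_k\varphi(k)\le\varphi(0)+\int_0^\infty\varphi\le\tfrac32+e^{-1}\log(b/a). \qquad ∎$$

Let $\Omega_0$ be the symmetric event on which
$$\|V^l\|\le3\ \text{ for all }l,\qquad\|J_0J_0^\top-I\|\le C\chi\ell^2/\sqrt d,\qquad\|\mathbf T\mathbf u(\theta_0)\|\le C\sqrt{n\ell} .$$
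We have $\mathbb P(\Omega_0^c)\le\delta/20$. The first two bounds follow from (G2) and Lemma D.2, since $n\le d$. For the third, write $\mathbf T\mathbf u(\theta_0)=G(W^{L+1})^\top$, where $G$ is the last-layer block of $J_0$. The matrix $G$ depends only on the first $L$ layers, and the second bound implies $\|G\|\le2$. Condition on those layers and apply (G1).

On $\Omega_0$, we have $\|r_0\|\le\rho_0:=C\sqrt\ell\,\rho$.

### G.2. Bounds along a tame trajectory

Let $s=C_1\sqrt\ell$, where $C_1=C_1(\phi,L)$ is fixed in Section G.3. For each probe, consider the following ordered list of vectors and thresholds:
$$\begin{array}{c|ccc}
\text{vectors}&p^1,\dots,p^L&b^L,\dots,b^1&c^L,\dots,c^1\\ \hline
\text{thresholds}&s,\dots,s^L&s,\dots,s^L&s^{L+1},\dots,s^{2L}
\end{array}$$
Call $\theta\in\mathcal B$ *tame* if, for every training probe, the sup norm of each listed vector is at most its threshold. Lemma C.1 gives the following triangular property, with a constant $C_2$ independent of $C_1$.

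**(T)** Let $Y$ be a listed vector with threshold $s^e$. On the subset of $\mathcal B$ where the preceding vectors obey their thresholds, $Y$ is $C_2s^{e-1}$-Lipschitz and $\|Y\|\le C_2s^{e-1}\sqrt d$.

At tame points, $S_1,S_1^*\le s^{2L}$. Put $\beta=Cs^{2L}\sqrt{\chi/d}$. For tame $\theta$, Lemmas C.1 and C.2 give
$$\begin{aligned}
\|J(\theta')-J(\theta)\|&\le\beta\|\theta'-\theta\|&&\text{if $\theta'$ is tame},\\
\|r(\theta')-r(\theta)-J(\theta)(\theta'-\theta)\|&\le\beta\|\theta'-\theta\|^2&&\text{if }\theta'\in\mathcal B .
\end{aligned}\tag{8}$$

Let $\bar Q=CQ\ge1$ be the bound of Lemma G.1, and put $R=4\rho_0\bar Q$. We choose the constant in $\epsilon$, and then $C_0$, so that
$$\|J_0J_0^\top-I\|\le\epsilon/4\ \text{ on }\Omega_0,\qquad\beta R\le\epsilon/20,\qquad\epsilon\bar Q\le1/8,\qquad R\le\sqrt d .$$
Define deterministic numbers by
$$w_k=\rho_0\psi_k+\epsilon\sum_{j<k}\psi_{k-1-j}w_j .$$
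Every partial sum of $(w_k)$ is at most $\rho_0\bar Q/(1-\epsilon\bar Q)$. Thus $\sum_k2w_k\le R$.

**Lemma G.2.** *Let $\theta_0\in\Omega_0$, and suppose that $\theta_0,\dots,\theta_{k-1}$ are tame. Put $e_j=r_{j+1}-(I-H)r_j$. Then, for $j<k$,*
$$\|\sigma_j\|\le w_j,\qquad\|J_jJ_j^\top-I\|\le\epsilon/2,\qquad\|\theta_{j+1}-\theta_j\|\le2w_j,\qquad\|e_j\|\le\epsilon\|\sigma_j\| .$$
*In particular, $\theta_k\in\mathcal B$. If $\theta_0'$ satisfies the same hypotheses, then*
$$\|\theta_k-\theta_k'\|\le2\|\theta_0-\theta_0'\| .$$

*Proof.* We argue by induction on $j$. The identity
$$r_j=\bar r_j+\sum_{i<j}(I-H)^{j-1-i}e_i \tag{9}$$
gives $\|\sigma_j\|\le w_j$. Since $\|\theta_j-\theta_0\|\le R$, (8) gives $\|J_j-J_0\|\le\epsilon/20$. This implies the second bound, so $\|J_j\|^2\le2$, and the third bound follows.

Hence $\|\theta_{j+1}-\theta_0\|\le R\le\sqrt d$ and $\theta_{j+1}\in\mathcal B$. By (8) and $2w_j\le R$,
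$$\|e_j\|\le\|(I-J_jJ_j^\top)\sigma_j\|+2\beta\|\sigma_j\|^2\le(\epsilon/2+\beta R)\|\sigma_j\| .$$

For the last claim, drop the index $j$ and let $\Delta=\theta-\theta'$. Apply the second line of (8) at both points, and use $H\succeq2H^2$:
$$\langle\Delta,J^\top\sigma-J'^\top\sigma'\rangle\ge\langle r-r',\sigma-\sigma'\rangle-2\beta w_j\|\Delta\|^2\ge2\|\sigma-\sigma'\|^2-2\beta w_j\|\Delta\|^2 .$$
The first line of (8) gives
$$\|J^\top\sigma-J'^\top\sigma'\|^2\le4\|\sigma-\sigma'\|^2+2\beta^2w_j^2\|\Delta\|^2 .$$
Expanding the square, we obtain $\|\theta_{j+1}-\theta'_{j+1}\|\le(1+2\beta w_j)\|\Delta\|$. The product of these factors is at most $e^{\beta R}\le2$. ∎

### G.3. The trajectory stays tame

We define deterministic *checkpoints*. Let $k_0=0$, and let $k_{i+1}$ be the least $k$ with $\sum_{k_i\le j<k}2w_j>1$, if there is one. There are at most $R+1$ checkpoints.

Go through the checkpoints $k$ in increasing order. At each one, go through the training probes and their listed vectors $Y$ in order, and *check* whether $\|Y(\theta_k)\|_\infty\le s^e/2$. There are at most $3Ln(R+1)\le6Ld^2$ checks.

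Suppose that $\theta_0\in\Omega_0$ and that all checks up to and including checkpoint $k_i$ succeed. We claim that all iterates before the next checkpoint are tame. Inductively, Lemma G.2 places each such iterate after $k_i$ in $\mathcal B$, within distance $1$ of $\theta_{k_i}$. Applying (T) to the listed vectors in order gives
$$\|Y\|_\infty\le s^e/2+C_2s^{e-1}\le s^e,$$
provided that $s\ge2C_2$. If $k_i$ is the last checkpoint, this argument covers all later iterates.

Now fix a check, and let $\Omega\subset\Omega_0$ be the symmetric event that all earlier checks succeed. By Lemma G.2 and (T), the map $\theta_0\mapsto Y(\theta_k)$ satisfies the hypotheses of Lemma B.1 on $\Omega$ with $\Lambda=2C_2s^{e-1}$, as long as $\mathbb P(\Omega)\ge1/2$. This check is then the first to fail with probability at most
$$2d\exp\Big(-\frac12\Big(\frac s{4C_2}-5\Big)^2\Big)\le\frac\delta{120Ld^2},$$
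if $C_1$ is large in terms of $C_2$ and $L$. By induction over the checks, the condition $\mathbb P(\Omega)\ge1/2$ persists. So the event $\Omega_*\subset\Omega_0$ on which all checks succeed has probability at least $1-\delta/10$.

On $\Omega_*$, Lemma G.2 applies for all $k$. The path has length at most $R$, so the iterates converge. The bound on $J_kJ_k^\top$ and Theorem 3.2 give the kernel inequality in (i). Since $\epsilon\le1/8$,
$$\langle r_{k+1},Hr_{k+1}\rangle-\langle r_k,Hr_k\rangle\le-\big(2(1-\epsilon)-\tfrac12(1+\epsilon)^2\big)\|\sigma_k\|^2\le-\lambda_{\min}(H)\langle r_k,Hr_k\rangle .$$
This proves (i), and it shows that the limit is a global minimiser.

We record one further consequence. We have $\theta_k-\theta_0=-\sum_{j<k}J_j^\top\sigma_j$ and $-\sum_{j<k}\sigma_j=r_k-r_0-\sum_{j<k}e_j$. Together with (9), these give
$$\|\theta_k-\theta_0-J_0^\top(\bar r_k-r_0)\|\le2\epsilon R . \tag{10}$$

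### G.4. Test inputs

Let $\mathcal Z_0\subset\mathcal Z$ be a $d^{-2}$-net that contains the training probes, with $\log|\mathcal Z_0|\le Cd_0\log d$. Apply Lemma D.2 with $m=Cd_0\ell$. Outside a further event of probability $\delta/20$, every $z\in\mathcal Z_0$ satisfies, at $\theta_0$,
$$S_1\le Cd_0\ell,\qquad\|\nabla u_z\|\le C\sqrt{d_0\ell},\qquad\|J_0\nabla u_z-\pi_z\|\le Cd_0^2\ell^2\sqrt{\chi/d} .$$
It also satisfies $\|p^l\|_4\le Cd^{1/4}$, because (2) implies $d\ge d_0^2\ell^2$.

Put $E_k(z)=u_z(\theta_k)-u_z(\theta_0)-\langle\pi_z,\bar r_k-r_0\rangle$. For $z\in\mathcal Z_0$, Lemma C.2 and (10) give
$$|E_k(z)|\le\frac{Cd_0\ell R^2}{\sqrt d}+C\sqrt{d_0\ell}\,\epsilon R+Cd_0^2\ell^2\sqrt{\chi/d}\,R\le Cd_0^{3/2}\sqrt\ell\,\epsilon R .$$
Here we used $\ell R/\sqrt d\le C\epsilon$ and $\rho\ge\sqrt{d_0}$.

By Lemmas C.1 and D.1, and since $\sqrt\chi\,\rho_0\le d$, the function $E_k$ is $Cd$-Lipschitz. Passing from $\mathcal Z_0$ to $\mathcal Z$ therefore costs only $C/d$. In view of (7), multiplication by $\kappa$ proves (ii).

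Let $k\to\infty$ in (7). To prove (iii), it remains to bound
$$u_z(\theta_0)-\langle\pi_z,\mathbf T\mathbf u(\theta_0)\rangle=W^{L+1}\xi_z,\qquad\xi_z=\frac{ah^L+q^L}{\sqrt d}-G^\top\pi_z . \tag{11}$$
Condition on the first $L$ layers. We use only the bounds $\|V^l\|\le3$, $\|G\|\le2$ and $\|p^l\|_4\le Cd^{1/4}$, which those layers determine.

Since $\Theta$ is positive semidefinite, $\|\pi_z\|^2\le\Theta(z,z)\le C$ and
$$\|\pi_z-\pi_{z'}\|^2\le\Theta(z,z)-2\Theta(z,z')+\Theta(z',z')\le C\|z-z'\| .$$
Since $\phi'$ is bounded and Lipschitz, the vectors of two probes in $\mathcal Z_0$ satisfy, at each layer,
$$\|(\phi'(g)-\phi'(g'))p\|\le C\|g-g'\|^{1/2}\|p\|_4\le C\sqrt d\,\|z-z'\|^{1/2}.$$
By induction over the layers, $\|\xi_z-\xi_{z'}\|\le C\|z-z'\|^{1/2}$ and $\|\xi_z\|\le C$.

By (G4) and (G1), the absolute value of (11) is at most $C\sqrt{d_0+\log(1/\delta)}$ on $\mathcal Z_0$, outside an event of probability $\delta/20$. Passing to $\mathcal Z$ again costs $C/d$. This proves (iii).

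### G.5. Gradient flow

The flow exists for all time, because $\nabla\mathcal L$ is locally Lipschitz and $\int\|\dot\theta_t\|^2dt\le\mathcal L(\theta_0)$.

Take step sizes $\eta_j\to0$. With probability at least $1-\delta/5$, the point $\theta_0$ lies in the good event for infinitely many $j$. Along these indices, the Euler schemes of the network and of the kernel dynamics converge to their flows, uniformly on bounded time intervals. So (i), (ii) and the bound $R$ on the path length pass to the limit. Thus $\theta_t$ converges, and (iii) follows from (ii) and the bound on (11). ∎

## H. Proof of Theorem 4.2

Write $A\lesssim B$ for $A\le C'\ell^{C'}B$, and put $\epsilon'=d^{-1/2}+1/(\kappa^2d)$. Then $R\lesssim1/\kappa$, $\epsilon\lesssim1/(\kappa\sqrt d)$ and $\log|\mathcal Z_0|\lesssim1$. We discard fewer than twenty events in total, each of probability at most $\delta/20$.

We first show that gradient descent satisfies
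$$|K_{\theta_k}(z,z')-\Theta(z,z')|\lesssim\epsilon'\qquad\text{for all $k$ and all }z,z'\in\mathcal Z_0 . \tag{12}$$
On $\Omega_*$, repeat the checks of Section G.3 for all probes of $\mathcal Z_0$, now with $s=C'\sqrt\ell$. This gives a symmetric event $\Omega_1$ of probability at least $1-3\delta/20$. On it, every iterate is *regular*, meaning that it lies in $\mathcal B$ and obeys these new thresholds. By Lemma C.1, the Lipschitz constant of $K=K(z,z')$ on regular points is $\lesssim d^{-1/2}$.

*Step 1: expansion of the kernel.* We claim that, outside one more exceptional event, $\|\nabla K_{\theta_0}\|\lesssim d^{-1/2}$ and
$$|K_{\theta'}-K_{\theta_0}-\langle\nabla K_{\theta_0},\theta'-\theta_0\rangle|\lesssim\|\theta'-\theta_0\|^2/d \tag{13}$$
for all regular $\theta'$.

By (4), $K$ is a sum of products of two factors. Each factor is either constant in $\theta$ or of the form $I/d$, where $I=\langle Y_1,Y_2\rangle$ for two hidden vectors from (3). The factors are $\lesssim1$, and their Lipschitz constants on regular points are $\lesssim d^{-1/2}$. So it suffices to prove the claim for $I/d$.

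For each hidden vector $Y$ of the two probes, let $\bar Y$ be its adjoint in the reverse-mode differentiation of $I$ at $\theta_0$. List the hidden vectors and then the adjoints, in their order of computation. Each entry of this list is one of the following:

- a $1$-Lipschitz linear image of $W^1$ or $W^{L+1}$;
- the product of an earlier entry with some $V^l$ or its transpose;
- a coordinatewise polynomial in earlier entries and in the $\phi^{(j)}(g^l)$ with $j\le3$.

All these $\phi^{(j)}$ are Lipschitz. Consider the subset of $\mathcal B$ on which the earlier entries have sup norm $\lesssim1$. By induction, the next entry has Lipschitz constant $\lesssim1$ and norm $\lesssim\sqrt d$ there, and it is equivariant. Successive applications of Lemma B.1 give $\|\bar Y\|_\infty\lesssim1$ for all $Y$ and all pairs of probes. In particular, $\|\nabla I\|\lesssim\sqrt d$.

Let $\omega=\|\theta'-\theta_0\|$. Linearise at $\theta_0$ the equation of (3) that defines $Y$, and call the remainder $\zeta_Y$. For a matrix step, $\zeta_Y$ is the product of the increments of the matrix and of its argument. For a coordinatewise step, it is quadratic in the increments of the arguments, since $\phi'''$ is Lipschitz and both points are regular. In both cases, Lemma C.1 gives $\|\zeta_Y\|_1\lesssim\omega^2$.

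Pair the linearised equations with their adjoints and sum, as in Lemma C.2:
$$\Delta I=\langle\nabla I,\Delta\theta\rangle+\langle\Delta Y_1,\Delta Y_2\rangle+\sum_Y\langle\bar Y,\zeta_Y\rangle .$$
The last two terms are $\lesssim\omega^2$ in absolute value, which proves the claim.

*Step 2: cancellation of the linear term.* Let $\iota$ reverse the sign of $W^{L+1}$. It preserves the Gaussian law, regularity and $K$, and it reverses the sign of every $u_z$. On $\Omega_2=\Omega_1\cap\iota\Omega_1$, put
$$\theta_k^+=\theta_k(\theta_0),\qquad\theta_k^-=\iota\,\theta_k(\iota\theta_0),$$
where the argument denotes the initialisation.

We have $J(\iota\theta_0)=-J_0\iota$ and $r(\theta_0)-r(\iota\theta_0)=2\mathbf T\mathbf u(\theta_0)$. Applying (10) to both trajectories gives
$$\|\theta_k^++\theta_k^--2\theta_0\|\le C\|\mathbf T\mathbf u(\theta_0)\|+4\epsilon R\lesssim1+\frac1{\kappa^2\sqrt d}.$$
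By (13), it follows that
$$|K_{\theta_k^+}+K_{\theta_k^-}-2K_{\theta_0}|\lesssim\epsilon' .$$

The function $O_k(\theta_0)=K_{\theta_k^+}-K_{\theta_k^-}$ is odd under $\iota$. By Lemma G.2, its Lipschitz constant on $\Omega_2$ is $\lesssim d^{-1/2}$. Extend it to the whole space and take the odd part. The result has mean zero and still agrees with $O_k$ on $\Omega_2$.

By (G1), $|O_k|\lesssim d^{-1/2}$ at all checkpoints and for all pairs of probes, outside one more exceptional event. Every other iterate is within distance $1$ of the preceding checkpoint, so the bound holds for all $k$. Adding the two estimates and using Lemma D.2 proves (12).

*Step 3: the predictor.* As in Section G.5, (12) passes to gradient flow. It gives $\|J_tJ_t^\top-I\|\lesssim\epsilon'$, which is the new form of (i).

Put $A=H/\eta$, which does not depend on $\eta$. Then $\dot\theta_t=-J_t^\top Ar_t$ and $\dot r_t=-J_tJ_t^\top Ar_t$. Since $J_tJ_t^\top\succeq I/2$ and the path has length at most $R$,
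$$\int_0^\infty\|Ar_t\|\,dt\le2R .$$
Variation of constants now gives $\|r_t-e^{-tA}r_0\|\lesssim\epsilon'R$. For $z\in\mathcal Z_0$, (12) also gives
$$\Big|\frac d{dt}\big(u_z(\theta_t)-\langle\pi_z,r_t\rangle\big)\Big|=\big|\langle J_t\nabla u_z(\theta_t)-J_tJ_t^\top\pi_z,Ar_t\rangle\big|\lesssim\epsilon'\|Ar_t\| .$$
Hence $\kappa|E_t(z)|\lesssim\kappa R\epsilon'\lesssim\epsilon'$. The passage to $\mathcal Z$ and the deduction of (iii) are as in Section G.4. ∎

## I. Proof of Proposition 5.1

*(i)* Write $f=f_\theta(1)$, which is also the Jacobian of this linear network. Every entry of $\mathbf K_\theta$ equals $K=\|\theta\|^2/d$, and every entry of $\mathbf\Theta$ equals $2$. Let $\bar f=f^{\rm ker}(1)$. In the time variable $\tau=\kappa^2t$,
$$f'=K(1-2f),\qquad K'=\frac{4f(1-2f)}{\kappa^2d},\qquad\bar f'=2(1-2\bar f).$$
Consequently,
$$K_\tau^2=K_0^2+\frac{4(f_\tau^2-f_0^2)}{\kappa^2d}.$$

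By the central limit theorem, $(\sqrt d(K_0-2),f_0/\kappa)$ has a nondegenerate Gaussian limit. So for large $d$, with probability bounded below,
$$2+d^{-1/2}\le K_0\le3,\qquad0\le f_0\le\kappa/4\le1/4 .$$
On this event $f$ increases, $K_\tau\ge K_0$ and $f_\tau\ge\bar f_\tau$.

For $\tau\ge1/2$, we get $f_\tau-f_0\ge(1-e^{-2})/4\ge1/5$. Hence $K_\tau-2$ is at least a positive constant times $\min\{1,d^{-1/2}+1/(\kappa^2d)\}$. This proves the bound for the kernel. The bound for the trajectory follows from
$$f_1-\bar f_1=\Big(\frac12-f_0\Big)e^{-4}\Big(1-\exp\Big(-2\int_0^1(K_\tau-2)\,d\tau\Big)\Big).$$

*(ii)* By Theorem 4.1(ii), up to a term that tends to zero in probability, the difference equals
$$f_{\theta_0}(x^*)-\Theta(x^*,X)_0\,\mathbf\Theta^{-1}\mathcal Jf_{\theta_0}(X).$$
This is a nonzero linear form in the initial jets at $N+1$ pairwise non-parallel points. By Theorems 2.2 and 3.3(i), those jets have a nondegenerate Gaussian limit. ∎
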